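# A Gap Theorem for Subgraph Listing in Input-Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed $n$-node network with $O(\log n)$-bit links has to keep track of the copies of a small graph $H$ in an input subgraph whose edges change in batches. In the batch dynamic CONGEST model of Foerster, Korhonen, Paz, Rybicki and Schmid, flooding handles a batch of $\alpha$ changes in $O(\alpha)$ rounds. For which $H$ can flooding be beaten by a polynomial factor?

We answer this question for listing, for every fixed connected $H$:

- if $H$ has diameter at most two, a deterministic algorithm takes $\alpha^{2/3}\operatorname{polylog} n$ rounds;
- otherwise $\Omega(\alpha/\log\alpha)$ rounds are needed on some networks with $O(\alpha)$ nodes, even with randomisation and unlimited memory.

No constant smaller than $2/3$ works for all graphs of diameter two. We also determine the values of $k$ for which every node can keep track of whether it lies on a $k$-cycle in time polynomially smaller than $\alpha$. For $k\le5$, $\alpha^{5/6}\operatorname{polylog} n$ rounds suffice. For $k\ge6$ and $\varepsilon>0$, no algorithm handles batches of every size $\alpha$ in $\alpha^{1-\varepsilon}n^{o(1)}$ rounds. Our algorithms store the network topology and use unbounded local computation, as the model permits.

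## 1 Introduction

In many networks the physical links are stable, while the data attached to them changes often. Foerster, Korhonen, Paz, Rybicki and Schmid [1] introduced the *batch dynamic* CONGEST model for this situation. The communication graph is fixed, the input is a labelling of its edges, and the nodes repair their solution each time a batch of $\alpha$ labels changes.

### 1.1 Subgraph problems under changing inputs

Any problem that depends on constant-radius neighbourhoods can be solved in $O(\alpha)$ rounds by forwarding each change to all nearby nodes. It was shown in [1] that this is not always optimal, since cliques can be listed in $O(\alpha^{1/2})$ rounds.

The clique algorithm maintains the graph induced by each node's neighbours. It therefore applies to patterns in which one node is adjacent to all others. For the cycles of length at least four, which model routing loops, the upper bound in [1] remains $O(\alpha)$, and the lower bounds proved there do not exceed $\alpha^{1/2}$. This leaves open which patterns admit updates faster than flooding, and how close to linear their complexity can be.

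### 1.2 Why the question is not a static one

One algorithm has to serve all batch sizes. A single change can be handled quickly if some node already knows the rest of every affected copy of $H$. That knowledge must survive the large batches too, and during those there is no time to send everything everywhere. Our algorithms meet both demands for patterns of diameter two. Our lower bound for long cycles shows that the demands can be incompatible even when each node outputs only one bit.

## 2 Contributions

Let $H$ be a fixed connected graph with $h\ge2$ nodes. We consider four tasks on the input subgraph.

- *Listing:* every copy of $H$ is output by some node, and nothing else is output.
- *Detection:* some node answers yes if and only if there is a copy of $H$.
- *Membership detection:* each node decides whether it lies in a copy of $H$. This is the task called detection in [1].
- *Local counting:* each node outputs the number of copies that contain it.

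The *exponent* of a problem is the infimum of all $\gamma$ for which one algorithm handles batches of every size $\alpha\ge1$ in $\alpha^\gamma n^{o(1)}$ rounds. The notation $\tilde O$ hides a factor $(\log n)^{O(h)}$, and all constants may depend on $h$.

**Table 1.** Exponents in batch dynamic CONGEST.

| Problem | From [1] | This work | Ref. |
|---|---|---|---|
| listing, diameter $\le2$ (supremum over $H$) | $\le1$ | $=2/3$ | §6, §7.2 |
| listing, any $H$ of diameter $\ge3$ | $\le1$ | $=1$ | §7.1 |
| local counting, diameter $\le2$ (supremum over $H$) | $\le1$ | $\le5/6$ | §6 |
| 4- and 5-cycle detection | $\le1$ | $\le2/3$ | §6 |
| 4- and 5-cycle membership detection | $\le1$ | $\le5/6$ | §6 |
| $k$-cycle membership detection, $k\ge6$ | in $[1/2,1]$ | $=1$ | §7.3 |

### 2.1 The gap theorem

**Theorem 1.** *Let $H$ be a fixed connected graph.*

1. *If $H$ has diameter at most two, then $H$ can be listed deterministically in $\tilde O(\alpha^{2/3})$ rounds per batch, with $O(m\log n)$ bits of auxiliary state per node, on every network with $n$ nodes and $m$ edges.*
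2. *If $H$ has diameter at least three, then listing $H$ requires $\Omega(\alpha/\log\alpha)$ rounds on some network with $O(\alpha)$ nodes.*
3. *For $k\ge4$, the line graph of $K_k$ has diameter two, and listing it requires $\Omega(\alpha^{2/3-2/k}/\log\alpha)$ rounds on some network with $O(\alpha^{2/3})$ nodes.*

*The lower bounds hold for randomised algorithms with unlimited auxiliary state, on networks of constant diameter.*

Thus no connected pattern has a listing exponent strictly between $2/3$ and $1$, and neither end of this interval can be moved.

### 2.2 Local counting and cycles

**Theorem 2.** *For every fixed $H$ of diameter at most two, local counting, and hence membership detection, can be solved deterministically in $\tilde O(\alpha^{5/6})$ rounds per batch, with $O(m\log n)$ bits of auxiliary state per node.*

This covers cycles of length at most five. For all longer cycles, flooding has the optimal exponent.

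**Theorem 3.** *Let $k\ge6$ and $\varepsilon>0$. No algorithm for $k$-cycle membership detection handles batches of every size $\alpha$ in $\alpha^{1-\varepsilon}n^{o(1)}$ rounds. If $k\notin\{6,8\}$, the same holds for $k$-cycle detection. This applies to deterministic algorithms, Las Vegas algorithms, and Monte Carlo algorithms with error at most $1/n$ per batch, with unlimited auxiliary state and on networks of constant diameter.*

### 2.3 Summary and open questions

Several questions remain.

- *Individual exponents.* We do not determine the exponent of each graph of diameter two, and we do not know whether $5/6$ is optimal in Theorem 2. For patterns with a node adjacent to all others, the $O(\alpha^{1/2})$ algorithm of [1] is faster than ours.
- *One prescribed batch size.* The proof of Theorem 3 uses two batch sizes. It does not exclude a sublinear bound at one batch size that is fixed in advance.
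- *Resources.* Can the factor $\operatorname{polylog} n$ be removed, and can the local computation be made efficient?

### 2.4 Technical overview

**The source of the exponent.** Consider a network in which all degrees are about $\lambda$. Every edge of a diameter-two pattern has an endpoint within two hops of every node of the pattern. Forwarding *all* labels over two hops takes $O(\lambda^2)$ rounds, whatever the batch size. Alternatively, a node might receive the $\alpha$ changes over its $\lambda$ links in parallel, in about $\alpha/\lambda$ rounds. The smaller of $\lambda^2$ and $\alpha/\lambda$ is at most $\alpha^{2/3}$.

**The decomposition.** In a general network this reasoning fails. Degrees vary within a copy, and a small cut may separate a node of high degree from the changes it needs. Our main tool, Theorem 5, splits all possible copies into groups in which degree does measure bandwidth. Each group has its own subnetwork, and these subnetworks barely overlap. Inside a group, any two equally large sets of at most $\lambda$ nodes are joined by a short flow of low congestion. Only $O(\lambda)$ nodes of the group lie on its border.

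**Delivering the changes.** A group may have many nodes of high degree, and their flows may use the same edges. We serve all of them at once with a linear network code for sparse vectors.

**Long cycles.** One large batch loads a set disjointness instance, and many small batches then examine it piece by piece. If both kinds of batch take sublinear time, the whole instance is solved with too little communication.

## 3 Related work

### 3.1 Subgraphs in dynamic networks

To our knowledge, the bounds of [1] are the best published ones for the problems in Table 1. The closest other work concerns networks whose topology changes.

Censor-Hillel, Kolobov and Schwartzman [2] list 4-cycles and 5-cycles in $O(1)$ amortised rounds per change. They also show that deterministic listing of longer cycles needs $\Omega(\sqrt n/\log n)$ amortised rounds. The threshold between five and six thus appears already in their work. Their upper bound is linear in the number of changes, which in our setting is the cost of flooding.

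Bonne and Censor-Hillel [3] study the bandwidth needed to find cliques after a single topological change. Chang, Chen, Chen, Mishra and Yang [4] extend this study to general patterns, with classifications based on distance parameters of the pattern.

### 3.2 Static subgraph problems

Expander decompositions are a standard tool for listing in static CONGEST [5, 6]. Our decomposition draws on this approach and on hierarchical decompositions for routing [7, 8]. We weight the network by numbers of possible copies and use a constant number of stages, which keeps all paths short.

The proof of Theorem 1(3) adapts the counting argument for triangle and clique listing [9, 10, 11]. The graph in Theorem 3 builds on the cycle constructions of Drucker, Kuhn and Oshman [12].

### 3.3 Coding and centralised dynamic algorithms

Random linear network coding, including its use for compressible sources, is due to Ho et al. [13]. Feizi, Médard and Effros [14] relate it to sparse recovery. Lemma 6 applies this method, and we prove the version we need. For the related task of broadcasting to all nodes, Emdin, Guerraoui and Paramonov [15] give a universally optimal CONGEST algorithm.

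Loading data and then querying it with small updates is the usual form of conditional lower bounds for centralised dynamic algorithms [16, 17]. Here that scheme gives an unconditional bound.

## 4 Batch dynamic CONGEST model

### 4.1 Batch dynamic algorithms

We use the model of [1]. The communication graph $G=(V,E)$ is connected and has $n$ nodes and $m$ edges. Nodes have unique $O(\log n)$-bit identifiers. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. Local computation is free.

The input assigns an $O(\log n)$-bit label to each edge. In subgraph problems the labels are $0$ and $1$, and the edges labelled $1$ form the input subgraph. Copies of $H$ need not be induced.

An algorithm specifies a computable set of valid auxiliary states for each graph and labelling. Each node reads its output from its own part of the state. An update starts from a valid state for the old labelling, and each node sees the old and new labels of its incident edges. The update must end in a valid state for the new labelling. Nodes are not told $\alpha$ and may halt at different times.

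We write $T(\alpha,n)$ for the worst-case number of rounds on $n$-node networks and batches of at most $\alpha$ changes. For Las Vegas algorithms we use the worst-case expected number.

### 4.2 Notation

Fix $h\ge2$. A *patch* is a set $U\subseteq V$ with $2\le|U|\le h$ such that $G[U]$ has diameter at most two. There are at most $n^h$ patches, and they do not depend on the labels. If $H$ has $h$ nodes and diameter at most two, the node set of every copy of $H$ is a patch.

For $u\in U$, the set $N_U[u]$ consists of $u$ and its neighbours in $G[U]$. A subset of $U$ *dominates* $U$ if it meets $N_U[u]$ for every $u\in U$. Because the diameter is at most two, every set $N_U[u]$ dominates $U$.

A *measure* is a nonnegative function on nodes. A *flow* from a measure $\mu$ to a measure $\nu$ assigns nonnegative amounts to walks, so that the amount starting at $v$ is $\mu(v)$ and the amount ending at $v$ is $\nu(v)$. It has *cost* at most $K$ if every walk has length at most $K$ and every edge carries at most $K$ units, counted with multiplicity. Flows can be reversed and concatenated, and costs add under concatenation.

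## 5 Decomposing the patches

### 5.1 Weighted expanders

Let $\mathcal F$ be a nonempty family of patches. The *weight* $w(v)$ of a node is the number of members of $\mathcal F$ that contain it. The weight $w(e)$ of an edge is the number that contain both its endpoints. The weight of a set is the sum of the weights of its elements. Then
$$w(V)\le h|\mathcal F|,\qquad w(e)\le w(v)\ \text{ for } v\in e,\qquad \sum_{e\ni v}w(e)\le h\,w(v).\tag{1}$$

Put $L=\lceil\log_2(hn^h)\rceil+1$. A *threshold* is one of the $L$ numbers $1,2,4,\dots,2^{L-1}$; the largest is at least $w(V)$. For a threshold $W$, the graph $\Gamma_W$ consists of the nodes of positive weight and the edges with $1\le w(e)\le W$. The following lemma is standard.

**Lemma 4.** *For every threshold $W$ and $0<\phi\le1$, the nodes of $\Gamma_W$ have a partition with the following properties, for some $\tau=O(L/\phi^2)$.*

1. *The edges of $\Gamma_W$ between different parts have total weight at most $\phi Lh|\mathcal F|$.*
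2. *If $X$ is a part and $Y\subseteq X$ has $w(Y)\le w(X)/2$, then the edges of $\Gamma_W$ between $Y$ and $X\setminus Y$ have weight at least $\phi\,w(Y)$.*
3. *For each part $X$, the graph $\Gamma_W[X]$ has diameter at most $\tau$. If $c\ge1$ and $\mu,\nu\le c\,w/W$ are measures on $X$ of equal total mass, there is a flow from $\mu$ to $\nu$ in $\Gamma_W[X]$ of cost at most $4c\tau$.*

*Proof.* Start with one part. While some $Y\subseteq X$ violates (2), split $X$ into $Y$ and $X\setminus Y$, and charge $\phi\,w(v)$ to each $v\in Y$. The charges pay for the cut edges. A node is charged at most $L$ times, since the weight of its part at least halves each time. This proves (1) and (2).

For (3), consider the random walk on $X$ that moves from $u$ along each incident edge $e$ of $\Gamma_W[X]$ with probability $w(e)/(2h\,w(u))$, and otherwise stays at $u$. It stays with probability at least $1/2$. It is reversible with stationary distribution $\pi=w/w(X)$, and by (2) its conductance is $\Phi\ge\phi/(2h)$.

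For such a chain, the $t$-step transition probabilities satisfy
$$\left|\frac{p_t(u,v)}{\pi(v)}-1\right|\le\frac{(1-\Phi^2/2)^t}{\min\pi}$$
by the theorem of Sinclair and Jerrum [18]. Hence, for some $\tau=O(L/\phi^2)$, we have $p_\tau(u,v)\ge\pi(v)/2$ for all $u,v\in X$. This bounds the diameter.

Run the walk for $\tau$ steps from $\mu$. As $w$ is stationary, the measure remains at most $c\,w/W$. In each step an edge $e$ therefore carries at most $c\,w(e)/(hW)\le c$ units. Multiply the amount on every trajectory from $u$ to $v$ by $\pi(v)/p_\tau(u,v)\le2$. The result is a flow from $\mu$ to $\mu(X)\pi$ of cost at most $2c\tau$. Append the reverse of the corresponding flow for $\nu$. ∎

### 5.2 The decomposition theorem

For a set $P$ of patches, let $G_P$ be the union of the graphs $G[U]$ over $U\in P$.

**Theorem 5.** *There is an integer $K=\tilde O(1)$ such that the following holds for every integer $\lambda\ge1$. The patches of $G$ can be partitioned into groups. Each group $P$ has a network $N_P\subseteq G$ and a border $B_P\subseteq V$, and each patch $U$ has a core $C(U)\subseteq U$, with these properties.*

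- **(P1)** *Each $N_P$ is connected and has diameter at most $K$. Each edge of $G$ lies in at most $K$ of the networks.*
- **(P2)** *For $U\in P$, the core $C(U)$ induces a connected graph and dominates $U$. Every edge of $G$ with an endpoint in $C(U)$ belongs to $N_P$.*
- **(P3)** *We have $|B_P|\le2h\lambda$. For $U\in P$, every edge of $G[U]$ with an endpoint outside $C(U)$ has both endpoints in $B_P$.*
- **(P4)** *If $A,A'\subseteq V(G_P)$ and $|A|=|A'|\le\lambda$, then $N_P$ contains a flow of cost at most $K$ from the indicator function $\mathbf 1_A$ to $\mathbf 1_{A'}$.*

By (P2), $N_P$ contains all nodes of $G_P$. It need not contain all edges of $G_P$, and an edge may lie in $G_P$ for very many groups.

*Proof.* Given a nonempty family $\mathcal F$ of patches, we place at least half of its members into groups. We then recompute the weights for the remaining patches and repeat. Starting from all patches, at most $L$ iterations are needed. We describe one iteration.

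**Step 1: a sequence of parts for each patch.** Let $M=8h^2L^3$ and $\phi_i=M^{-(i+1)}$ for $0\le i<h$. For each such $i$ and each threshold $W$, fix a partition $\mathcal X(i,W)$ of $\Gamma_W$ from Lemma 4 with parameter $\phi_i$. All these partitions have $\tau=\tilde O(1)$.

For $U\in\mathcal F$, choose a *centre* $x\in U$ of minimum weight. Let $W_0$ be the smallest threshold that is at least $w(x)$. For $i=0,\dots,h-1$ define:

- $X_i$, the part of $\mathcal X(i,W_i)$ that contains $x$;
- $C_i$, the set of nodes reachable from $x$ in $G[U]$ over edges of weight at most $W_i$;
- $W_{i+1}$, the smallest threshold that is at least $\max\{W_i,\ w(X_i)/\lambda\}$.

These definitions give
$$w(u)>W_0/2\ \text{ for all } u\in U,\tag{2}$$
$$W_{i+1}=W_i\quad\text{or}\quad W_{i+1}<2w(X_i)/\lambda.\tag{3}$$

Every edge at $x$ has weight at most $w(x)\le W_0$. Hence $C_0\supseteq N_U[x]$, and $C_0$ dominates $U$. The sets $C_i$ are nested and $|C_0|\ge2$, so there is a smallest $j\le h-2$ with $C_{j+1}=C_j$. Call $(j,W_0,\dots,W_j)$ the *signature* of $U$. Call $U$ *good* if

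- **(G1)** $C_i\subseteq X_i$ for all $i\le j$, and
- **(G2)** $w(X_i\cap X_{i+1})>w(X_i)/2$ for all $i<j$.

**Step 2: at least half of the patches are good.** If $U$ violates (G1), then $G[U]$ contains an edge of some $\Gamma_W$ that is cut by some $\mathcal X(i,W)$. There are $hL$ partitions. By Lemma 4(1), the number of such patches is at most $hL\cdot\phi_0Lh|\mathcal F|\le|\mathcal F|/8$.

For (G2), fix $i$ and thresholds $W\le W'$. The partition $\mathcal X(i+1,W')$ splits each part $X$ of $\mathcal X(i,W)$ into fragments. Call a fragment $Y$ *small* if $w(Y)\le w(X)/2$.

By Lemma 4(2), a small fragment $Y$ is joined to $X\setminus Y$ by edges of $\Gamma_W$ of weight at least $\phi_iw(Y)$. These edges belong to $\Gamma_{W'}$ and are cut by $\mathcal X(i+1,W')$. Each is counted for at most two fragments. So all small fragments together have weight at most
$$2\phi_{i+1}Lh|\mathcal F|/\phi_i=2Lh|\mathcal F|/M.$$

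A patch violating (G2) has its centre in a small fragment for one of at most $hL^2$ triples $(i,W,W')$. A node set $Y$ meets at most $w(Y)$ members of $\mathcal F$. Hence at most $2h^2L^3|\mathcal F|/M=|\mathcal F|/4$ patches violate (G2).

**Step 3: the groups.** Two good patches belong to the same group if they have the same signature and the same last part $X_j$. For a group $P$ with last part $X$, define:

- $C(U)=C_j$ for each $U\in P$;
- $N_P$, the graph formed by all edges of $G$ with an endpoint in one of the parts $X_0,\dots,X_j$ of some $U\in P$;
- $B_P$, the set of endpoints of those edges that touch $X$ and have weight greater than $w(X)/\lambda$.

Property (P2) follows from $C_0\subseteq C_j\subseteq X$.

For (P3), the edges touching $X$ have total weight at most $h\,w(X)$ by (1). So at most $h\lambda$ edges contribute to $B_P$. Since $C_j=C_{j+1}$, an edge of $G[U]$ with exactly one endpoint in $C_j$ has weight greater than $W_{j+1}\ge w(X)/\lambda$. Both its endpoints are thus in $B_P$. Every node of $U\setminus C_j$ is an endpoint of such an edge, because $C_j$ dominates $U$. This proves (P3).

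For (P1), every part $X_i$ of a patch in $P$ meets $X$, since both contain the centre of that patch. By Lemma 4(3), $N_P$ is connected and has diameter $\tilde O(1)$.

To bound the overlap, fix a signature and an index $i$. A node lies in at most one part of $\mathcal X(i,W_i)$. If that part is $X_i$ for a good patch with this signature, then by (G2) it determines $X_{i+1}$, then $X_{i+2}$, and finally the group. There are at most $hL^h$ signatures. Over all iterations, an edge therefore lies in at most $2h^2L^{h+1}$ networks.

**Step 4: the flows.** For a node set $Y$ of positive weight, let $\pi_Y$ be the probability measure on $Y$ proportional to $w$. To prove (P4), it suffices to find a flow of cost $\tilde O(1)$ in $N_P$ from $\mathbf 1_A$ to $|A|\pi_X$. We can then append the reverse of the flow for $A'$.

For each $a\in A$, choose a patch $U_a\in P$ containing $a$. Write $X_i^a$ and $C_i^a$ for its sets with $i\le j$, and put $X_{j+1}^a=X$ for this step.

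Place one unit at each $a\in A$. If $a\notin C_0^a$, move its unit along an edge of $G[U_a]$ into $C_0^a$. That edge has weight greater than $W_0$, and no edge is used more than twice. Call the resulting measure $\mu_0$. The unit of $a$ now lies in $X_0^a$, by (G1).

By (1), a node $s$ receives at most $h\,w(s)/W_0$ units. It may also keep its own unit, in which case $1\le2w(s)/W_0$ by (2). Thus $\mu_0\le(h+2)w/W_0$.

For $0\le i\le j$, define
$$\mu_{i+1}=\sum_{a\in A}\pi_{X_i^a\cap X_{i+1}^a},$$
so that $\mu_{j+1}=|A|\pi_X$. Let $c_i=2^i(h+2)$. We show by induction on $i\le j$ that $\mu_i\le c_iw/W_i$ and that $N_P$ contains a flow of cost $\tilde O(1)$ from $\mu_i$ to $\mu_{i+1}$.

Assume the bound on $\mu_i$. Let $Y$ be a part of $\mathcal X(i,W_i)$ for which $t=|\{a:X_i^a=Y\}|$ is positive. Both $\mu_i$ and $\mu_{i+1}$ place the unit of $a$ inside $X_i^a$, so both give $Y$ mass $t$. In particular $t\le c_iw(Y)/W_i$. By (G2), or trivially if $i=j$,
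$$\mu_{i+1}(v)\le\frac{2t\,w(v)}{w(Y)}\le\frac{2c_i\,w(v)}{W_i}\qquad\text{for } v\in Y.\tag{4}$$
Lemma 4(3) now gives the required flow inside $Y$. The parts $Y$ are disjoint and their edges lie in $N_P$, so these flows together have cost $\tilde O(1)$.

It remains to prove $\mu_{i+1}\le c_{i+1}w/W_{i+1}$ when $i<j$. If $W_{i+1}=W_i$, this is (4). Otherwise (3) gives $W_{i+1}<2w(Y)/\lambda$. Since $t\le\lambda$, the first inequality in (4) yields $\mu_{i+1}(v)\le4w(v)/W_{i+1}$, and $4\le c_{i+1}$.

Concatenating the initial move and the $j+1$ flows proves (P4). ∎

## 6 Batch dynamic listing and counting

Every node stores $G$, with its identifiers, in its auxiliary state. All objects that depend only on $G$ are fixed by a common deterministic rule, so the nodes agree on them without communication.

Fix a *level* $\lambda$ and its decomposition from Theorem 5. For a patch $U$ in group $P$, let
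$$\operatorname{Hub}_\lambda(U)=\{v\in C(U): v\text{ has degree at least }\lambda\text{ in }G_P\}.$$
The *hubs of $P$* are the nodes in these sets over all $U\in P$. We give one procedure that informs the hubs and one that serves patches with too few hubs.

### 6.1 Sending the changes to the hubs

**Lemma 6.** *Suppose at most $a$ edges of $G_P$ change, and all nodes of $N_P$ know $a\ge1$. A deterministic protocol on $N_P$ lets every hub of $P$ learn these changes in $\tilde O(\sqrt a+a/\lambda)$ rounds.*

*Proof.* Put $\kappa=K+1$. Choose a prime $q=n^{O(1)}$ larger than $n^2$, $\kappa^2$ and the number of possible labels. Describe the changes by a vector $\delta\in\mathbb F_q^{E(G_P)}$. Its entry $\delta_e$ is zero if $e$ is unchanged, and is a nonzero code for the new label otherwise. Both endpoints of $e$ know $\delta_e$.

A *trial* has $\kappa$ rounds. In each round, each node sends one field element over each incident edge of $N_P$. This element is a linear combination of the node's own entries of $\delta$ and the elements it received in earlier rounds of the trial. The protocol consists of
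$$R=\lceil16\kappa^2(\sqrt a+a/\lambda)\rceil$$
trials. The *view* of a node consists of its own entries and everything it receives. It is a linear function of $\delta$.

We show that the coefficients can be chosen so that every nonzero vector $z$ with at most $2a$ nonzero entries gives every hub a nonzero view. By linearity, the view of a hub then determines $\delta$.

Choose all coefficients independently and uniformly from $\mathbb F_q$. Fix a hub $v$ and a vector $z$ with $s$ nonzero entries, $1\le s\le2a$. If one of these $s$ edges is incident to $v$, the view of $v$ is nonzero. Assume that none is.

The $s$ edges have at least $\lceil\sqrt s\rceil$ distinct endpoints. Let $A$ consist of $t=\min\{\lceil\sqrt s\rceil,\lambda\}$ of them, and let $A'$ consist of $t$ neighbours of $v$ in $G_P$. Take the flow of (P4) and extend it over the edges from $A'$ to $v$, which lie in $N_P$ by (P2). This sends $t$ units from $A$ to $v$ at cost at most $\kappa$.

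Take a maximal collection of edge-disjoint paths in $N_P$ from $A$ to $v$ of length at most $\kappa$, and let $\rho$ be its size. Every walk of the flow uses one of the at most $\rho\kappa$ edges of these paths. Hence $\rho\ge t/\kappa^2$.

Consider one trial on input $z$. Along each path, follow the elements sent forward over its $i$th edge in round $i$. If $v$ receives only zeros, every path has a first zero element. There are at most $\kappa^\rho$ choices for the positions of these first zeros.

The sender of a first zero holds a nonzero value, namely an entry of $z$ or the preceding element on the path. Reveal the coefficients one transmission at a time, in chronological order. A transmission whose sender holds a nonzero value is uniform in $\mathbb F_q$, conditioned on everything revealed before it. The $\rho$ transmissions are distinct, so each choice of positions occurs with probability at most $q^{-\rho}$. Thus $v$ receives only zeros with probability at most $(\kappa/q)^\rho\le q^{-\rho/2}$.

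We have $s/t\le2(\sqrt a+a/\lambda)$, and so $\rho R\ge8s$. The trials are independent, so the view of $v$ is zero with probability at most $q^{-4s}$. There are at most $(mq)^s\le q^{2s}$ vectors with $s$ nonzero entries. The probability that some hub and some vector fail is at most $n\sum_{s\ge1}q^{-2s}<1$.

Suitable coefficients therefore exist. Each node finds the lexicographically first suitable choice from $G$, $P$ and $a$. ∎

### 6.2 Patches with too few hubs

**Lemma 7.** *Let $\mathcal U$ be a set of patches, and suppose every node knows which members of $\mathcal U$ contain it. For all $U\in\mathcal U$ simultaneously, every node of $U$ can learn all labels of $G[U]$*

1. *in $\tilde O(\lambda^2)$ rounds, if $\operatorname{Hub}_\lambda(U)$ is empty for every $U\in\mathcal U$;*
2. *in $\tilde O(\lambda^5)$ rounds, if $\operatorname{Hub}_\lambda(U)$ fails to dominate $U$ for every $U\in\mathcal U$.*

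*Only nodes that lie in a member of $\mathcal U$ take part.*

*Proof.* Fix a group $P$. For a node $u$ of $G_P$, let $S(u)$ consist of $B_P$, the node $u$ itself and, if $u$ has degree less than $\lambda$ in $G_P$, its neighbours in $G_P$. Then $|S(u)|\le d$, where $d=(2h+1)\lambda$. For $U\in P$,
$$u\in U\setminus\operatorname{Hub}_\lambda(U)\quad\Longrightarrow\quad N_U[u]\subseteq S(u).\tag{5}$$
Indeed, if such a node $u$ lies in $C(U)$, its degree is less than $\lambda$. If it does not, (P3) applies.

Call $z\in U$ *free* if $N_U[z]$ is disjoint from $\operatorname{Hub}_\lambda(U)$. We claim that for a free $z$, the graph $G[U]$ has a spanning tree $\mathcal T(U,z)\subseteq N_P$ in which every edge has an endpoint $y$ with $z\in S(y)$.

- If $z\in B_P$, take any spanning tree whose edges all touch $C(U)$. It exists and lies in $N_P$ by (P2), and $z$ belongs to every set $S(y)$.
- If $z\notin B_P$, then $N_U[z]\subseteq C(U)$ by (P3). Take a breadth-first search tree of $G[U]$ rooted at $z$. It has depth at most two, so each of its edges has an endpoint $y\in N_U[z]$. The edge lies in $N_P$ by (P2), and $z\in S(y)$ by (5).

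Consequently, for each edge $g$ there are at most $2d$ nodes $z$ such that $g$ lies in $\mathcal T(U,z)$ for some $U\in P$.

In case 1, every node of $U$ is free. For each edge $\{z,z'\}$ of $G[U]$, spread its label from $z$ over $\mathcal T(U,z)$. By (5), $z'\in S(z)$. So an edge $g$ carries the labels of at most $2d^2$ distinct edges for the group $P$.

In case 2, choose one free node $z\in U$ and spread all labels of $G[U]$ over $\mathcal T(U,z)$. By (5), $U\subseteq\bigcup_{y\in S(z)\cap V(G_P)}S(y)$. This set has at most $d^2$ nodes and depends only on $P$ and $z$. So an edge $g$ carries the labels of at most $2d\cdot d^4$ distinct edges for the group $P$.

By (P1), summing over the groups multiplies these bounds by at most $K$. Run $h$ phases, in each of which every label advances one hop in each of its trees. A label is sent together with the name of its edge, and at most once per phase over each directed edge, however many trees require it. A phase takes $O(Kd^2)$ rounds in case 1 and $O(Kd^5)$ rounds in case 2. ∎

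### 6.3 The update algorithm

The following result holds for arbitrary $O(\log n)$-bit labels.

**Theorem 8.** *Fix $h\ge2$. One can assign to each patch $U$ a set of keepers in $U$, depending only on $G$, and deterministically maintain all labels of $G[U]$ at each keeper of $U$. The auxiliary state has $O(m\log n)$ bits per node, and either of the following guarantees can be achieved.*

1. *Every patch has a keeper, and a batch takes $\tilde O(\alpha^{2/3})$ rounds.*
2. *Every patch is dominated by its keepers, and a batch takes $\tilde O(\alpha^{5/6})$ rounds.*

*Proof.* In case 1, put $p=2$ and call a subset of $U$ *sufficient* if it is nonempty. In case 2, put $p=5$ and call it sufficient if it dominates $U$.

Fix a decomposition for each level $\lambda=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. At level $1$ we have $\operatorname{Hub}_1(U)=C(U)$, which is sufficient. At the last level there are no hubs. Let $\lambda(U)$ be the largest level $\lambda$ at which $\operatorname{Hub}_\lambda(U)$ is sufficient. The keepers of $U$ are the nodes of $\operatorname{Hub}_{\lambda(U)}(U)$.

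A node stores $G$ and one copy of the label of each edge that lies in a patch it keeps. This takes $O(m\log n)$ bits. When a batch arrives, the following steps run for all levels $\lambda$ in parallel.

1. For each group $P$ of level $\lambda$, the nodes compute the number $\alpha_P$ of changed edges of $G_P$. Each edge is counted by its endpoint with the smaller identifier. The counts are summed and broadcast over a fixed breadth-first search tree of $N_P$.
2. If $1\le\alpha_P\le\lambda^{p+1}$, the nodes of $N_P$ run Lemma 6 with $a=\alpha_P$.
3. Let $\mathcal U_\lambda$ be the set of patches $U$ with $\lambda(U)=\lambda$ whose group $P$ at level $\lambda$ has $\alpha_P>\lambda^{p+1}$. The nodes run Lemma 7 on $\mathcal U_\lambda$, using the decomposition of level $2\lambda$.

Lemma 7 applies in step 3. The set $\operatorname{Hub}_{2\lambda}(U)$ is not sufficient, by the choice of $\lambda(U)$. Every node of $U$ lies in $N_P$, so it has learned $\alpha_P$ and knows whether $U\in\mathcal U_\lambda$.

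For correctness, consider a patch $U$ and its group $P$ at level $\lambda(U)$. If $\alpha_P=0$, the stored labels of $G[U]$ are still correct. If step 2 runs for $P$, the keepers learn all changes in $G_P\supseteq G[U]$. Otherwise they learn all new labels of $G[U]$ in step 3.

For the running time, (P1) shows that each edge is used by only $\tilde O(1)$ of the procedures over all levels. Giving them fixed time slots slows each by a factor $\tilde O(1)$. Step 1 takes a fixed number $\tilde O(1)$ of rounds, so steps 2 and 3 start simultaneously at all nodes.

When step 2 runs, we have $\lambda\ge\alpha_P^{1/(p+1)}$, and it takes
$$\tilde O(\sqrt{\alpha_P}+\alpha_P/\lambda)=\tilde O(\alpha^{p/(p+1)})$$
rounds. A node takes part in step 3 only if $\lambda<\alpha^{1/(p+1)}$, and that step takes $\tilde O(\lambda^p)=\tilde O(\alpha^{p/(p+1)})$ rounds. After step 1, each node knows which procedures involve it and how long they last, so it knows when to halt. ∎

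*Proof of Theorem 1(1).* Apply Theorem 8(1). The keeper of $U$ with the smallest identifier outputs all copies of $H$ with node set $U$. ∎

*Proof of Theorem 2.* Apply Theorem 8(2). Assign each pair $(U,u)$ with $u\in U$ to a fixed keeper of $U$ in $N_U[u]$. After its update, a node $v$ considers each $u$ equal or adjacent to it. It adds up the numbers of copies of $H$ with node set $U$ over the pairs $(U,u)$ assigned to $v$, and sends the sum to $u$. The sum is at most $n^h$, so it fits in $O(\log n)$ bits. Each node waits for these values from all its neighbours, adds them to its own value, stores the total and halts. ∎

Since keepers know all labels of $G[U]$, both algorithms also work for induced copies of $H$.

## 7 Lower bounds

Each proof starts from a fixed labelling and a fixed valid auxiliary state, both independent of the hard instance. The size of the state therefore plays no role. In Sections 7.1 and 7.2 it suffices that one update succeeds with probability at least $2/3$. A Las Vegas algorithm meets this condition when stopped after three times its expected running time.

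### 7.1 Patterns of diameter at least three

*Proof of Theorem 1(2).* Let $u$ and $v$ be nodes at distance at least three in $H$, and let $N=\lfloor\alpha/2\rfloor$. Form $G$ from $H$ by replacing $u$ with nodes $u_1,\dots,u_N$, each adjacent to the neighbours of $u$. Replace $v$ with $v_1,\dots,v_N$ in the same way. The graph $G$ has $O(\alpha)$ nodes and constant diameter. Let $H_{ij}$ be the natural copy of $H$ that uses $u_i$ and $v_j$.

Initially all labels are $1$. Choose $X,Y\subseteq[N]$ independently and uniformly. The batch sets one fixed edge at $u_i$ to $0$ for each $i\notin X$, and one fixed edge at $v_j$ to $0$ for each $j\notin Y$. Afterwards, $H_{ij}$ is present exactly when $i\in X$ and $j\in Y$.

Player 0 knows $X$ and simulates the nodes $u_i$ and their neighbours. Player 1 knows $Y$ and simulates all other nodes. These include the nodes $v_j$ and their neighbours, because $u$ and $v$ are at distance at least three. No cut edge touches any $u_i$ or $v_j$, so the cut has at most $h^2$ edges. Simulating $T$ rounds takes $b=O(T\log\alpha)$ bits.

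Let $\hat Y$ be the set of all $j$ such that a node of player 0 lists some $H_{ij}$. Let $\hat X$ be the set of all $i$ such that a node of player 1 lists some $H_{ij}$. In a correct execution, $\hat X\subseteq X$ and $\hat Y\subseteq Y$. One of these inclusions is an equality, since otherwise some present $H_{ij}$ is listed by neither side.

Once $X$ and the random bits are fixed, $\hat Y$ takes at most $2^b$ values. Hence $\Pr[\hat Y=Y]\le2^{b-N}$, and the same holds for $\hat X$. We obtain $2/3\le2^{b-N+1}$, and so $T=\Omega(\alpha/\log\alpha)$. ∎

### 7.2 Optimality of the exponent 2/3

We use a consequence of the Kruskal–Katona theorem [19]: for fixed $k\ge3$, if the members of a family of $k$-sets together contain at most $s$ distinct triples, then the family has $O(s^{k/3})$ members.

*Proof of Theorem 1(3).* Let $H$ be the line graph of $K_k$. Any two disjoint edges of $K_k$ meet a common third edge, so $H$ has diameter two.

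Let $q$ be the largest integer with $3\binom q3\le\alpha$, and let $G$ be the line graph of $K_q$. Its nodes are the pairs in $[q]$, and its degrees are less than $2q$. The union of two adjacent pairs is a triple, and each triple corresponds to three edges of $G$.

Initially all labels are $0$. Select each triple independently with probability $1/2$. The batch sets the three edges of each selected triple to $1$. The pairs inside a $k$-set $Q\subseteq[q]$ induce a copy $H_Q$ of $H$ in $G$. This copy is present exactly when all triples in $Q$ are selected.

The number of present copies $H_Q$ has mean $\Theta(q^k)$. Its variance is $O(q^{2k-3})$, because $k$-sets that share fewer than three elements are independent. By Chebyshev's inequality, the number is $\Omega(q^k)$ with probability $1-o(1)$.

Fix the random bits of a $T$-round algorithm so that it is correct with probability at least $2/3$ over the input. A node's output depends only on its incident labels and the messages it receives. Each node thus has at most $2^I$ possible outputs, where $I=O(q(T+1)\log q)$.

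Say that an output *uses* a triple if it lists some $H_Q$ with that triple inside $Q$. Put $s=I+3\log_2q$. If a fixed output uses more than $s$ triples, the probability that all of them are selected is at most $2^{-I}q^{-3}$. Take a union bound over nodes and possible outputs. The probability that the execution is correct and some node uses more than $s$ triples is at most $1/q$.

For large $q$, there is therefore an input on which $\Omega(q^k)$ copies $H_Q$ are listed while every node uses at most $s$ triples. By Kruskal–Katona, $q^2s^{k/3}=\Omega(q^k)$. Hence $s=\Omega(q^{3-6/k})$, and
$$T=\Omega(q^{2-6/k}/\log q)=\Omega(\alpha^{2/3-2/k}/\log\alpha).\qquad∎$$

### 7.3 Cycles of length at least six

Deciding whether two subsets of an $N$-element set intersect, with error at most $1/3$, requires $\Omega(N)$ bits of two-party communication, even with shared randomness [20]. We derive a trade-off between the running times at two batch sizes.

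**Lemma 9.** *Consider a problem and an algorithm of the kinds covered by Theorem 3, with any running time $T$. For all integers $c\ge2$ and $r\ge1$, there is a network of diameter $O(k)$ with $n=O(rc^2)$ nodes on which*
$$\frac{T(2rc^2,n)}{rc}+\frac{T(4c,n)}{c}=\Omega\!\left(\frac1{\log n}\right).$$

*Proof.* Let $\ell_0=\lfloor(k-4)/2\rfloor\ge1$ and $\ell_1=\lceil(k-4)/2\rceil$. The network has two sides $\sigma\in\{0,1\}$. For all $i,j\in[c]$ and $t\in[r]$, side $\sigma$ contains:

- nodes $a_i^\sigma$, $b_j^\sigma$ and $u_{t,i}^\sigma$;
- a *selector edge* $\{a_i^\sigma,u_{t,i}^\sigma\}$;
- a *data path* of $\ell_\sigma$ edges from $u_{t,i}^\sigma$ to $b_j^\sigma$, with its own internal nodes.

The sides are joined by the $2c$ *cross edges* $\{a_i^0,a_i^1\}$ and $\{b_j^0,b_j^1\}$. The diameter is $O(k)$, and $3(r+1)\le n=O(rc^2)$. Initially, the selector edges and the first edge of each data path have label $0$. All other edges have label $1$.

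Player $\sigma$ holds a set $x_\sigma\subseteq[r]\times[c]\times[c]$ and simulates side $\sigma$. The players apply the following batches in order.

- *Batch $0$* sets to $1$ the first edge of the data path $(t,i,j)$ on side $\sigma$, for each $(t,i,j)\in x_\sigma$. It has at most $2rc^2$ changes.
- *Batch $t$*, for $t=1,\dots,r$, sets the selector edges with index $t$ to $1$, and those with index $t-1$, if any, to $0$. It has at most $4c$ changes.

We claim that after batch $t\ge1$, the node $a_i^\sigma$ lies on a $k$-cycle of the input if and only if $(t,i,j)\in x_0\cap x_1$ for some $j$. Given such a $j$, the two data paths, two selector edges and two cross edges form a cycle of length $\ell_0+\ell_1+4=k$.

Conversely, $a_i^0$ and $a_i^1$ have degree two in the input. A cycle through either of them contains the path $u_{t,i}^0,a_i^0,a_i^1,u_{t,i}^1$. At both ends it must continue along a complete data path, to nodes $b_j^0$ and $b_{j'}^1$. This accounts for $k-1$ edges. If the cycle has length $k$, then $b_j^0$ and $b_{j'}^1$ are adjacent, so $j=j'$. This proves the claim.

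For detection we must also consider cycles that avoid all $a$-nodes. Such a cycle consists of an even number of cross edges and at least two segments between $b$-nodes. Each segment is made of two data paths on one side. The length of the cycle is therefore even and at least $4\ell_0$. It cannot be $k$ if $k$ is odd, or if $k\ge10$ is even, since then $4\ell_0=2k-8>k$. So for $k\notin\{6,8\}$, every $k$-cycle passes through an $a$-node.

The players can now decide whether $x_0$ and $x_1$ intersect. For membership detection, they check whether some $a$-node answered yes after one of the batches $1,\dots,r$. For detection, they check whether any node did.

Simulating a round, and checking whether all nodes have halted, takes $O(c\log n)$ bits. The total communication is
$$O\bigl(c\log n\cdot(T(2rc^2,n)+r\,T(4c,n))\bigr),$$
plus a final bit for the answer. A Monte Carlo algorithm fails in one of the $r+1$ batches with probability at most $(r+1)/n\le1/3$. A Las Vegas simulation is stopped at three times the bound on its expected length. In all cases the communication must be $\Omega(rc^2)$. Dividing by $rc^2\log n$ gives the lemma. ∎

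*Proof of Theorem 3.* Suppose $T(\alpha,n)\le\alpha^{1-\varepsilon}n^{o(1)}$ for all $\alpha$, where we may assume $\varepsilon\le1$. Apply Lemma 9 with $r=\lceil c^{1/\varepsilon}\rceil$, and let $c$ grow. Then $n=c^{\Theta(1)}$, and
$$\frac{T(2rc^2,n)}{rc}\le\frac{2c\,n^{o(1)}}{(rc^2)^\varepsilon}\le c^{-2\varepsilon+o(1)},\qquad \frac{T(4c,n)}{c}\le c^{-\varepsilon+o(1)}.$$
The sum is $o(1/\log n)$, which contradicts the lemma. ∎
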